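# A Sharp Quantitative Form of Fullness in the Gaussian Case

Claude

*Autonomous unpublished manuscript*

**Abstract**

The negative log-densities of $n$ Gaussian observations in dimension $p$ form a $d$–full set for every $d>p$. Assuming $p\le\gamma n$ with $\gamma<1$, we determine the order in probability of the constant behind this property, for all $d$. We find its exact asymptotics when $1\ll d-p\ll p\ln(n/d)$, and its limit law when $(d-p)\ln d\ll p\ln(n/d)$. The results are applied to the implosion of the MVE and MCD estimators.

## 1 Introduction

A single outlier can destroy the normal maximum likelihood estimator. Two standard remedies are the Minimum Volume Ellipsoid estimator (MVE) and the Minimum Covariance Determinant estimator (MCD); see Rousseeuw and Leroy (1987).

Vandev and Neykov (1993) obtained both from the trimmed likelihoods of Neykov and Neytchev (1990). They proved that the negative log-densities of a Gaussian sample are almost surely $(p+1)$–full, so that the breakdown technique of Vandev (1993) applies. Marincheva and Vandev (1995), Müller and Neykov (2003), and Dimova and Neykov (2004) carried the method to other models. These results confine the estimate to a compact set, but do not say how large that set is.

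Its size is governed by the smallest singular value occurring among all centred $d$–point subsamples. A single Gaussian matrix was treated by Edelman (1988) and by Chen and Dongarra (2005). The minimum over subsets of rows has been studied without centring. Fickus and Mixon (2012) and Wang (2018) gave lower bounds. For square submatrices and $n$ proportional to $p$, Rademacher and Shu (2022) proved that the minimum is exponentially small, and Shmalo (2026) found the exponent, which determines the minimum up to a factor $e^{o(p)}$. For fixed $p$ and $d$ the question belongs to the Poisson theory of Silverman and Brown (1978).

In this paper we find the minimum up to constant factors for every $d$, provided that $p\le\gamma n$. In wide ranges, where $p$ and $d-p$ may both grow, we also find the exact constant and the limit law. These results are in Section 3, where the uncentred problem is covered as well. Section 4 gives the limit law of the smallest eigenvalue to which $k-p-1$ outliers can drive the MCD based on $k$ points, when $k-p-1\gg\sqrt p$.

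The lower bound is the usual union bound, and the work lies in matching it. Planting a solution and taking a second moment is a familiar device (Achlioptas and Coja-Oghlan, 2008). Our last step follows the idea of the characterization of the Poisson process by Mecke (1967).

## 2 Definitions and notations

Let $x_1,\dots,x_n$ be a Gaussian sample in $\mathbb R^p$, forming the rows of a matrix $X$. By affine equivariance we take it to be standard. For a location $\mu$ and an inverse scatter matrix $S$ put
$$2f(x,\mu,S)=(x-\mu)^TS(x-\mu)-\ln\det S .$$

**Definition 1.** LME($k$) minimizes the $k$-th smallest of the values $f(x_i,\mu,S)$. LTE($k$) minimizes the sum of the $k$ smallest.

**Definition 2** (Vandev, 1993). A finite set of functions is $d$–full if the maximum of any $d$ of them has compact sublevel sets.

Let $p<d\le n$, and let $I$ be a set of $d$ indices. Take as the rows of $O_I$ an orthonormal basis of the vectors in $\mathbb R^n$ that are supported on $I$ and have sum zero. Then $Z_I=O_IX$ is a standard Gaussian $(d-1)\times p$ matrix, and
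$$Z_I^TZ_I=\sum_{i\in I}(x_i-\bar x_I)(x_i-\bar x_I)^T .$$
Denote its least singular value by $\sigma_I$, and the corresponding unit right singular vector by $v_I$.

**Definition 3.** The modulus of $d$–fullness is $W=\min_{|I|=d}\sigma_I$.

The name is explained by the inequalities
$$2\max_{i\in I}f(x_i,\mu,S)\ \ge\ \frac2d\sum_{i\in I}f(x_i,\mu,S)\ \ge\ \frac{W^2}{d}\operatorname{tr}S-\ln\det S+(\mu-\bar x_I)^TS(\mu-\bar x_I). \tag{1}$$
In the second of them $W^2/d$ is the best constant, as one sees by adding a large multiple of $v_Iv_I^T$ to $S$. The set of functions is $d$–full exactly when $W>0$. The theorem of Vandev and Neykov thus says that $W>0$ almost surely for $d=p+1$.

Write $m_r=E\chi_r$. This sequence increases, $m_r/\sqrt r\to1$, $m_rm_{r+1}=r$, and $E\chi_{r+1}^{-1}=1/m_r$. Put
$$\ell=d-p,\qquad D=d-1,\qquad M=\binom nd,\qquad a=\frac{m_p\cdots m_{p+\ell-1}}{\ell!},\qquad w_0=(aM)^{-1/\ell},$$
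$$L=\ln\frac nd,\qquad Q=\frac{pL}{\ell},\qquad R=\frac dn\,M^{1/\ell}.$$
Stirling's formula and the bounds $(n/d)^d\le M\le(en/d)^d$ give
$$a^{1/\ell}\asymp\frac{\sqrt d}{\ell},\qquad w_0\asymp\frac{\ell}{\sqrt d}\,M^{-1/\ell}=\frac{\ell\sqrt d}{nR},\qquad e^Q\le R\le e^{Q+d/\ell}. \tag{2}$$
Here $\asymp$ means equality up to absolute constant factors. The letter $C$ denotes constants, $|\mathbb S|$ is the area of the unit sphere $\mathbb S\subset\mathbb R^p$, and $\omega_r$ is the volume of the unit ball in $\mathbb R^r$. Empty products equal 1.

## 3 Basic Result

**THEOREM 1.** Fix $\gamma<1$, and let $1\le p\le\gamma n$ and $p<d\le n$.

(i) For every $\varepsilon>0$ we have $P(W\le\varepsilon w_0)\le\varepsilon^\ell$. For every $\delta>0$ there is a constant $C(\gamma,\delta)$ such that $P(W>C(\gamma,\delta)w_0)\le\delta$. Thus, uniformly in $n,p,d$, the modulus has the order in probability
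$$\frac{d-p}{\sqrt d}\binom nd^{-1/(d-p)} .$$

(ii) If $Q\to\infty$ and $\ell\to\infty$, then $W/w_0\to1$ in probability.

(iii) If $Q/\ln d\to\infty$, then $P(aMW^\ell>x)\to e^{-x}$ for every $x\ge0$.

For $d=p+1$, part (iii) applies whenever $n\to\infty$, whether or not $p$ grows. It says that $m_p\binom n{p+1}W$ is asymptotically standard exponential. If $n$ is proportional to $p$, then (iii) covers $\ell=o(p/\ln p)$ and (ii) covers $1\ll\ell=o(p)$.

The condition on $Q$ in (ii) cannot be omitted, since $W/w_0\to\sqrt e$ for $p=1$, $d=n$. For bounded $Q$ we obtain only the order of $W$.

The proof rests on five lemmas. The first is essentially in Edelman (1988) and Chen and Dongarra (2005).

**LEMMA 1.** The singular values $\sigma<s_2<\dots<s_p$ of a standard Gaussian $D\times p$ matrix, where $\ell=D-p+1\ge1$, have the law
$$a\ell\sigma^{\ell-1}e^{-\sigma^2/2}\prod_{j\ge2}(1-\sigma^2/s_j^2)_+\;d\sigma\,\nu(ds).$$
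Here $\nu$ is the law of the singular values of a standard Gaussian $(D+1)\times(p-1)$ matrix. In particular $P(\sigma\le w)\le aw^\ell$.

Proof: The Wishart density of the ordered singular values is
$$c_{D,p}\prod_j s_j^{D-p}e^{-s_j^2/2}\prod_{i<j}(s_j^2-s_i^2),\qquad c_{D,p}=\frac{2^{p-Dp/2}\pi^{p/2}}{\prod_{j=1}^p\Gamma(j/2)\Gamma((D-j+1)/2)} .$$
Separate the factors containing $s_1=\sigma$. By the duplication formula, $c_{D,p}/c_{D+1,p-1}=a\ell$. **Q.E.D.**

We next define a law with a planted small singular value. For a $D\times p$ matrix $Z$ and $v\in\mathbb S$, let $y=Zv$, let $Y$ be the restriction of $Z$ to $v^\perp$, and let $J=J(Z,v)=\det(Y^TY)^{1/2}$. For standard $Z$ the mean of $J$ is $\bar J=m_{\ell+1}\cdots m_D$, and the duplication formula gives
$$a=\tfrac12|\mathbb S|\,\omega_\ell\,(2\pi)^{-D/2}\bar J. \tag{3}$$
For $0<\alpha<1$ and $\theta=1-\alpha$ put
$$\psi(Z,v)=\frac{J}{\bar J}\,\alpha^{-D/2}\exp\Big(-\frac{\theta|y|^2}{2\alpha}\Big),\qquad \psi(Z)=E_v\,\psi(Z,v),$$
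where $v$ is uniform on $\mathbb S$. Both are probability densities with respect to the standard Gaussian law. Under $\psi(\cdot,v)$ the vector $y$ is $N(0,\alpha\,\mathrm{Id})$ and independent of $Y$, and the singular values of $Y$ have the law $\nu$. Moreover,
$$\sigma\le\operatorname{dist}(y,\operatorname{range}Y)\sim\sqrt\alpha\,\chi_\ell . \tag{4}$$

For two subsets $I,I'$ we always write $c=|I\cap I'|$ and $i=d-c$. Primed symbols refer to $I'$.

**LEMMA 2.** Let $c\ge1$, $t=i/d$ and $\rho=\langle v,v'\rangle$, with $\rho^2<1$ if $p\ge2$. Then $H_c(\rho)=E\,\psi(Z_I,v)\psi(Z_{I'},v')$ satisfies
$$H_c(\rho)\le(1-\theta^2\rho^2)^{-(c-1)/2}(1-t^2\rho^2)^{-1/2}\;\frac{i+\tau(c-1)}{D}\;\frac{m_d}{m_{\max(i,1)}},$$
where $\tau=\alpha(1+\theta\rho^2)/(1-\theta^2\rho^2)\le1$. If $p\ge2$ and $i\ge1$, then also
$$E(JJ'\mid y=y'=0)\le\bar J^2\,\frac iD\,\frac{m_d}{m_i}. \tag{5}$$

Proof: Nothing depends on the choice of the bases $O_I$ and $O_{I'}$. Start both with the same $c-1$ vectors supported on $I\cap I'$. If $i\ge1$, continue $O_I$ with the indicator of $I\cap I'$, centred within $I$ and normalized. Finish it with $i-1$ vectors supported on $I\setminus I'$, and treat $I'$ likewise. Then $Z_I$ and $Z_{I'}$ have $c-1$ common rows and, if $i\ge1$, one pair of rows with correlation $t$. All other rows are independent.

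A pair of rows with correlation $t_0$ contributes $(1-t_0^2\theta^2\rho^2)^{-1/2}$ to the mean of the product of the two Gaussian factors. This gives the first two factors of the bound. If $p=1$, then $J=\tau=1$ and we are done.

For $p\ge2$ it remains to estimate $EJJ'$ under the law tilted by these factors. Choose an orthonormal basis of $v^\perp$ whose first vector lies in the plane of $v$ and $v'$. Under the tilted law the entries of $Y$ are independent and centred, with variances at most 1. In a common row the two coordinates in that plane have precision matrix $\mathrm{Id}+(\theta/\alpha)(vv^T+v'v'^T)$. Inverting it shows that the first entry of such a row of $Y$ has variance $\tau$. The rows of $Y$ after the first $h=\min(c,D)$ are standard.

Append $\ell$ independent standard columns to $Y$, obtaining a square matrix $\hat Y$. Then $E(|\det\hat Y|\mid Y)=Jm_1\cdots m_\ell$. Let $V$ be the volume spanned by the first $h$ rows of $\hat Y$, and let $\mathcal F$ be generated by the first $h$ rows of $Z_I$ and $Z_{I'}$. Computing the determinant by rows gives
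$$E(J/\bar J\mid\mathcal F)=\frac{E(V\mid\mathcal F)}{m_D\cdots m_{D-h+1}} .$$
By the Cauchy–Binet formula, $EV^2$ is the sum, over all injections of the $h$ rows into the $D$ columns, of the products of the corresponding variances. Hence
$$EV^2\le D(D-1)\cdots(D-h+1)\,\frac{i+\tau(c-1)}{D}.$$
The variables $J$ and $J'$ are independent given $\mathcal F$. The inequalities of Cauchy–Schwarz and Jensen, together with $r=m_rm_{r+1}$, now give the last two factors of the bound.

Under the condition $y=y'=0$ the same argument applies with $\tau=0$. This proves (5). **Q.E.D.**

Put $\gamma_1=(1+\gamma)/2$. Considering $d\le\gamma_1n$ and $d>\gamma_1n$ separately, we see that always
$$d/\ell\le C(1+Q). \tag{6}$$

In Lemmas 3–5 we assume that $Q\to\infty$. Passing to subsequences, we also assume that either $p\to\infty$ or $p$ is bounded. We put $c_0=\gamma_1p$ in the first case and $c_0=0$ in the second. Since $\ell=pL/Q$ and $d/n=e^{-L}$, eventually
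$$\frac{d\ell}{np}\le\frac1Q,\qquad \frac dn\le\frac{d^2}{np}\le\gamma+o(1),\qquad d\le p(1+L). \tag{7}$$

Let $\pi_c=\binom di\binom{n-d}i/M$ be the law of the overlap of two random subsets. Its mean is $d^2/n$. Put $\bar H_c=E\psi(Z_I)\psi(Z_{I'})$, so that $\bar H_0=1$. From now on
$$\alpha=A^2w_0^2/\ell,$$
where $A\ge1$ is bounded. By (2), $\alpha d/\ell=O(R^{-2})$.

**LEMMA 3.** We have

(a) $\sum_{c\le c_0}\pi_c\bar H_c\le1+o(1)$;

(b) $\ell\sum_{c>c_0,\ i>\ell/4}\pi_c\bar H_c\to0$;

(c) eventually $\sum_{i\le\ell/4}\pi_c\bar H_c\le(CA^{-3/4})^\ell$, with an absolute constant $C$.

Proof: For independent uniform $v$ and $v'$, the variable $z=\rho^2$ has the law Beta$(1/2,(p-1)/2)$, and $z=1$ if $p=1$. Put $u=1-z$.

(a) We may assume that $p\to\infty$. For $1\le c\le c_0$ we have $Eu^{-c/2}=m_{p-1}/m_{p-1-c}$ and $\tau\le2\alpha/u$. Lemma 2 gives $\bar H_c\le b_c+O(\alpha)$, where
$$b_c=\frac iD\,\frac{m_d}{m_i}\,\frac{m_{p-1}}{m_{p-1-c}}=(1+o(1))\Big(1+\frac{c\ell}{d(p-c)}\Big)^{1/2}$$
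uniformly in $c$. The mean of $c\ell/(dp)$ tends to zero by (7). Therefore
$$\pi_0+\sum_{1\le c\le c_0}\pi_cb_c\le1+o(1), \tag{8}$$
which proves (a).

For the other two parts put $\beta=1-\theta^2\in[\alpha,2\alpha]$. Euler's integral and Euler's transformation of the hypergeometric function give
$$\Phi_j:=E(1-\theta^2z)^{-(p-1+j)/2}=\beta^{-j/2}E(z+\beta u)^{(j-1)/2}. \tag{9}$$
For $p=1$ this identity is trivial.

*The terms with $i<\ell$.* We have
$$Ez^{\ell+1}=\prod_{r=0}^{\ell}\frac{1+2r}{p+2r}\le(3\ell/d)^{\ell+1},$$
and eventually $\beta\le2\ell/d$. Hence $\Phi_j\le\alpha^{-j/2}(5\ell/d)^{(j-1)/2}$ for $1\le j\le\ell+2$. Take $j=\ell-i$, and note that $(1-t^2)^{-1}\le d/c\le\ell$. Lemma 2 and (2) yield
$$\bar H_c\le C\sqrt{\ell d}\,\Big(\frac iD\Phi_j+2\alpha\Phi_{j+2}\Big)\le C\ell\Big(\frac{5\ell}{d\alpha}\Big)^{j/2}\le C^\ell\big(M^{1/\ell}/A\big)^{\ell-i}.$$
Consequently
$$\pi_c\bar H_c\le C^\ell A^{-(\ell-i)}\frac{(d^2/R)^i}{(i!)^2}.$$
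The sum of the last fractions is at most $e^{2d/\sqrt R}$, which is eventually at most $e^\ell$ by (2) and (6). This proves (c). For $\ell/4<i<\ell$ the fraction is at most $(CQ^2/R)^{\ell/4}$, so these terms satisfy (b).

*The terms with $i\ge\ell$ and $c>c_0$.* Put $\Omega=pL=Q\ell$. Then $\Omega\to\infty$, and $d\le C\Omega$ by (7). The density of $\rho$ on $[-1/2,1/2]$ is at most $C\sqrt p$, so (9) gives $\Phi_0\le C\sqrt p\,\ln(2/\alpha)$. Thus $\ell\bar H_c\le C\ell d\,\Phi_0$ is bounded by a fixed power of $\Omega$.

It suffices to show that $\sum_{c>c_0}\pi_c$ is exponentially small in $\Omega$. For bounded $p$ this sum is at most $d^2/n=de^{-L}$, as required. For $p\to\infty$ the Chernoff bound, which is valid for the hypergeometric law (Hoeffding, 1963), gives
$$\sum_{c>c_0}\pi_c\le\exp\big(-c_0(\ln q-1+1/q)\big),\qquad q=c_0n/d^2 .$$
By (7), $\liminf q>1$ and $q\ge\gamma_1e^L/(1+L)$. Hence $\ln q-1+1/q\ge L/C$. **Q.E.D.**

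Put $g=\ell/(Q\sqrt d)$. We call $I$, or $Z_I$, *regular* if $s_2,\dots,s_p$ all lie in $[g,Q\sqrt d]$. Lemma 1, applied to a $(D+1)\times(p-1)$ matrix, and the bound $C\sqrt d$ for the mean norm of that matrix show that
$$\nu(\text{regular})\to1. \tag{10}$$

**LEMMA 4.** Let $w=O(w_0)$. Consider the pairs $(I,I')$ such that $I$ is regular, $\sigma_I\le w$, $\sigma_{I'}\le w$ and $1\le i\le\ell/4$. Eventually their expected number is at most
$$aMw^\ell\,\big(\exp(\ell e^{-Q/3})-1\big)^{5/2}.$$

Proof: Use the bases of Lemma 2, so that the first $D-i$ rows are common. Let $\eta$ be the least norm of the first $D-i$ coordinates of a unit vector in $Z_I(v_I^\perp)$. For $p=1$ put $\eta=1$. The subspace $Z_I(v_I^\perp)$ is uniformly distributed and independent of the singular values.

The number $\eta$ is also the least distance from this subspace to a unit vector supported on the last $i$ coordinates. The subspace has codimension $\ell$. By rotation invariance, $\eta$ is therefore stochastically larger than $s_{\min}(G_1)/\|G\|$, where $G$ is a standard $D\times i$ matrix and $G_1$ consists of its first $\ell$ rows. Lemma 1 gives
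$$P(s_{\min}(G_1)\le s)\le(Cs/\sqrt\ell)^{\ell-i+1},$$
and $\ell-i+1>3i$. Since $E\|G\|^{2i}\le(Cd)^i$, the Cauchy–Schwarz inequality yields
$$E\eta^{-i}\le(Cd/\ell)^{i/2}. \tag{11}$$

Condition on a regular $Z_I$ with $\sigma_I\le w$, and suppose that $\sigma_{I'}\le w$. The common rows map both $v_I$ and $v_{I'}$ to vectors of norm at most $w$. So the component of $v_{I'}$ orthogonal to $v_I$ has norm at most $\zeta=2w/(g\eta)$.

Let $U$ consist of the other $i$ rows of $Z_{I'}$, and let $U_\perp$ be its restriction to $v_I^\perp$. If $\zeta\le1/2$, then
$$|Uv_I|\le2(w+\zeta\|U_\perp\|).$$
Given $Z_I$, the vector $Uv_I$ is independent of $U_\perp$, and its density is at most 1 because $t\le1/4$. Also $E(\|U_\perp\|^i\mid Z_I)\le(CQ\sqrt d)^i$. Hence
$$P(\sigma_{I'}\le w\mid Z_I)\le\big(C\zeta Q\sqrt{d/i}\big)^i .$$
For $\zeta>1/2$ this bound is trivial.

For each $I$ there are at most $(e^2dn/i^2)^i$ sets $I'$. By (2), (6), (11) and Lemma 1, the expected number of pairs with a given $i$ is at most
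$$aMw^\ell\big(CQ^5R^{-1}(\ell/i)^{5/2}\big)^i\le aMw^\ell\Big(\frac{(\ell e^{-Q/3})^i}{i!}\Big)^{5/2}.$$
Summing over $i$ completes the proof. **Q.E.D.**

We shall use the following consequence of (3) and Stirling's formula:
$$B:=\frac{2(2\pi\alpha)^{(p-1)/2}\alpha^{-D/2}}{|\mathbb S|\bar J}=\frac{(2\alpha)^{-\ell/2}}{a\,\Gamma(\ell/2+1)},\qquad Be^{-\ell/2}\asymp\frac{M}{\sqrt\ell\,A^\ell}. \tag{12}$$
Put $\lambda_I=aM\sigma_I^\ell$, and let $N(K)$ be the number of regular $I$ with $\lambda_I\le K$.

**LEMMA 5.** Let $Q/\ln d\to\infty$, and fix $K\ge2$ and $\varepsilon>0$. Then
$$E(N(K)-K)^2\le K+o(1).$$
Moreover, among the subsets counted by $N(K)$, the expected number of pairs $I\ne I'$ that intersect and satisfy $|\langle v_I,v_{I'}\rangle|>\varepsilon$ tends to zero.

Proof: Take $A=K^{1/\ell}$, $w=Aw_0$ and $r=w^{3/4}$. By (2), $w\le C\sqrt d\,e^{-Q}$. Hence any fixed positive power of $w$, multiplied by any fixed power of $dQ$, tends to zero. In particular, Lemma 1 and (10) give $EN(K)=K+o(1)$.

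Let $Z=Z_I$ be regular with $\sigma\le w$. The map $v\mapsto Zv$ takes $\mathbb S$ onto an ellipsoid and has Jacobian $J$. Project the two halves of the ellipsoid along its shortest axis. For nonincreasing $\varphi\ge0$ this gives
$$\int_{\mathbb S}J(Z,v)\,\varphi(|Zv|^2)\,dv\ \ge\ 2\int_{x\in\mathbb R^{p-1},\,|x|\le g}\varphi(|x|^2+w^2)\,dx, \tag{13}$$
where $dv$ is surface measure. Note also that if $|Zv|\le r$, then the sine of the angle between $v$ and $v_I$ is at most $r/g=o(1)$.

*Negligible pairs.* Apply (13) to $\varphi(s)=e^{-s/2\alpha}\mathbf 1\{s\le r^2\}$. Since $\alpha=w^2/\ell$, formula (12) gives
$$E_v\big(\psi(Z,v);\,|Zv|\le r\big)\ge\frac{M}{CK\sqrt\ell}.$$
So the expected number of counted pairs with overlap $c$ is at most $CK^2\ell\pi_c\bar H_c$. Lemma 3(b) and Lemma 4 now dispose of all pairs $I\ne I'$ with $c>c_0$.

Let $1\le c\le c_0$, so that $p\to\infty$. For the pairs with $|\langle v_I,v_{I'}\rangle|>\varepsilon$ we may replace $\bar H_c$ by
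$$E\big(H_c(\rho);|\rho|>\varepsilon/2\big)\le C\sqrt p\,(1-\varepsilon^2/4)^{(p-3-c)/2},$$
which is exponentially small in $p$. On the other hand,
$$\ell\sum_{c\ge1}\pi_c\le\ell d^2/n\le p^2L(1+L)e^{-L}\le Cp^2 .$$
This proves the second assertion.

*The main term.* It remains to treat $1\le c\le c_0$ and the event $\mathcal E$ that both $I$ and $I'$ are counted and $|\langle v_I,v_{I'}\rangle|\le1/4$. By (13) with $\varphi(s)=\mathbf 1\{s\le r^2\}$,
$$P(\mathcal E)\le\frac{1+o(1)}{(2\omega_{p-1}r^{p-1})^2}\iint_{|\rho|\le1/2}E\big(JJ';\ \mathcal E,\ |y|\le r,\ |y'|\le r\big)\,dv\,dv'. \tag{14}$$

Fix $v$ and $v'$. The covariance matrix of $(y,y')$ has eigenvalues at least $1/2$ and determinant at least $(1-\rho^2)^c$. The matrix $X^\circ=X-E(X\mid y,y')$ is independent of $(y,y')$ and has the law of $X$ given $y=y'=0$. Define $Y^\circ$ and $J^\circ$ from $X^\circ$, and let $\Pi$ be the projection on the orthogonal complement of the range of $Y^\circ$.

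On the event in (14) we have $\|X-X^\circ\|\le2r$, and the singular values of $Y$ are at least $g/2$. Hence $J\le(1+o(1))J^\circ$. Write $v_I=\kappa v+x$ with $x\perp v$, so that $|x|\le r/g$. Applying $\Pi$ to $Z_Iv_I=\kappa y+Yx$ gives $|\kappa|\,|\Pi y|\le w+2r^2/g$, and so
$$|\Pi y|\le w(1+o(1/d)).$$
Thus, given $X^\circ$, the vector $y$ is confined to a set of volume at most $(1+o(1))\omega_{p-1}r^{p-1}\omega_\ell w^\ell$. The same statements hold for $J'$ and $y'$.

The density of $(y,y')$ is at most $(2\pi)^{-D}(1-\rho^2)^{-c/2}$. Substituting in (14) and using (3) and (5), we obtain
$$P(\mathcal E)\le(1+o(1))(aw^\ell)^2b_c$$
uniformly in $c$. Disjoint subsets are independent, and $aw^\ell=K/M$. So (8) gives $E[N(K)(N(K)-1)]\le K^2+o(1)$. **Q.E.D.**

Proof (of the theorem): *Part (i).* The lower bound follows from Lemma 1 by summing over $I$. If the upper bound were false, it would fail along a sequence on which either $Q$ is bounded or $Q\to\infty$.

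Let $Q$ be bounded. Then $w_0\ge d^{3/2}/(Cn)$ by (2) and (6). Let $T$ be large. If $Td\le n$, Chebyshev's inequality shows that, with probability $1-O(1/T)$, at least $d$ observations have first coordinate in $[-Td/n,Td/n]$. If $Td>n$, use $W\le|Z_Ie_1|\sim\chi_D$ for one fixed $I$. In both cases $W\le T^2d^{3/2}/n$ with probability $1-O(1/T)$.

Let $Q\to\infty$, and fix a large $A$. The function $\Psi=M^{-1}\sum_I\psi(Z_I)$ is a probability density for the sample. Under it, (4) shows that $W\le A^2w_0$ with probability at least $1-A^{-2}$. By Lemma 3,
$$(E|\Psi-1|)^2\le\sum_c\pi_c\bar H_c-1\le CA^{-3/4}+o(1).$$
Hence $\limsup P(W>A^2w_0)\le A^{-2}+CA^{-3/8}$, and (i) follows.

*Part (iii).* Put $\Lambda=\min_I\lambda_I$. Fix $I$ and describe the sample by $(\lambda_I,\Xi)$. Here $\Xi$ consists of $s_2,\dots,s_p$, the singular vectors of $Z_I$, the mean $\bar x_I$, and the observations outside $I$. Let $P^*$ be the law of $\Xi$ obtained by giving $(s_j)$ the law $\nu$, conditioned on regularity.

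Fix $K\ge2$. By Lemma 1 and (10), on the event that $I$ is counted by $N(K)$, the law of $(\lambda_I,\Xi)$ is
$$(1+o(1))M^{-1}\,d\lambda\,P^*(d\Xi), \tag{15}$$
with a uniform error. Let $\Lambda'(\lambda)=\min_{I'\ne I}\lambda_{I'}$, computed for the sample $(\lambda,\Xi)$. We claim that
$$\min(\Lambda'(\lambda_1),K)-\min(\Lambda'(\lambda_2),K)\to0 \tag{16}$$
in measure for $d\lambda_1\,d\lambda_2\,dP^*$, where $\lambda_1,\lambda_2\in[1/K,K]$.

By Lemma 1 and (10), the probability that some irregular subset has $\lambda_{I'}\le K$ tends to zero. Since $EN(K)^2$ is bounded, the mean of $N(K)$ over this event also tends to zero. Combine this with Lemma 5 and (15). Outside a set of $(\lambda_1,\Xi)$ of measure $o(1)$, every $I'\ne I$ with $\lambda_{I'}\le K$ is then disjoint from $I$ or satisfies $|\langle v_I,v_{I'}\rangle|\le\varepsilon$.

Changing $\lambda_1$ to $\lambda_2$ adds to $X$ a matrix $\xi v_I^T$, where $\xi$ is supported on $I$ and $|\xi|\le C_Kw_0/\ell$. Testing the new $Z_{I'}$ on the old vector $v_{I'}$ shows that $\sigma_{I'}$ increases by at most $C_K\varepsilon w_0/\ell$. So $\lambda_{I'}$ increases by at most $C'_K\varepsilon$. Since $\varepsilon$ is arbitrary and $\lambda_1,\lambda_2$ may be interchanged, (16) follows.

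Let $\lambda_*$ be uniform on $[1,2]$ and independent of $\Xi$. Pass to a subsequence on which the law of $\Lambda$, and that of $\Lambda'(\lambda_*)$ under $P^*$, converge on $[0,\infty]$. Denote the limiting survival functions by $F$ and $F^*$. By Lemma 1 the density of $\Lambda$ is at most 1, so $F$ is continuous and $F(0)=1$.

Let $1/K<x<K$, where $x$ is a continuity point of $F^*$. Summing (15) over $I$ and using (16), we get
$$F(1/K)-F(x)=\lim\int_{1/K}^xP^*(\Lambda'(\lambda)>\lambda)\,d\lambda=\int_{1/K}^xF^*(\lambda)\,d\lambda .$$
Ties do not matter here, because replacing $>$ by $\ge$ gives the same limit. In the same way,
$$\lim E\big(N(K);\Lambda>x\big)=\lim\int_x^KP^*(\Lambda'(\lambda)>x)\,d\lambda=(K-x)F^*(x).$$
By Lemma 5 the last limit is within $\sqrt K$ of $KF(x)$. Letting $K\to\infty$ gives $F^*=F$ at continuity points, and then $1-F(x)=\int_0^xF$. Therefore $F(x)=e^{-x}$.

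*Part (ii).* Along a subsequence with $\ell\le(\ln p)^2$, part (iii) applies and gives the assertion. So we may assume that $\ln p=o(\ell)$. Fix $A>1$.

We first estimate $\psi(Z)$ when $Z$ has the density $\psi(\cdot,v)$. By interlacing and the bounds behind (10), $Z$ is regular with probability tending to one. Interlacing also gives $\sum_{j\ge2}s_j^{-2}\le\operatorname{tr}(Y^TY)^{-1}$, and this trace has mean $(p-1)/\ell$.

Let $b=(Y^TY)^{-1}Y^Ty$, so that $E|b|^2=\alpha(p-1)/\ell\to0$. Block inversion of $Z^TZ$ gives
$$\sigma^{-2}\le\|(Y^TY)^{-1}\|+\frac{1+|b|^2}{\operatorname{dist}(y,\operatorname{range}Y)^2}.$$
Now $\ell\alpha/g^2=O(Q^2/R^2)\to0$ and $\alpha p=o(\ell)$. Together with (4), this shows that, in probability,
$$\frac{\sigma^2}{\ell\alpha}\to1,\qquad \frac\sigma g\to0,\qquad \frac1\ell\sum_{j\ge2}\frac{\sigma^2}{s_j^2}\to0. \tag{17}$$

In the integral defining $\psi(Z)$ use the basis of right singular vectors. Then
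$$J\le s_2\cdots s_p,\qquad |Zv|^2=\sigma^2+\sum_{j\ge2}(s_j^2-\sigma^2)v_j^2 .$$
The density of $(v_2,\dots,v_p)$ on the unit ball is radially increasing, while the resulting integrand decreases along rays. Replacing this density by the uniform one therefore increases the integral. Extending the integration to $\mathbb R^{p-1}$ and using $|\mathbb S|\le C\sqrt p\,\omega_{p-1}$, we find
$$\psi(Z)\le C\sqrt p\;B\,\theta^{-(p-1)/2}e^{-\theta\sigma^2/2\alpha}\prod_{j\ge2}(1-\sigma^2/s_j^2)^{-1/2}.$$
By (12) and (17), the right-hand side is $MA^{-\ell}e^{o_P(\ell)}$.

Let $\tilde\psi$ equal $\psi$ when $Z$ is regular, $\sigma\le A^{9/8}w_0$ and $\psi(Z)\le MA^{-7\ell/8}$, and let it be zero otherwise. Put $\tilde\Psi=M^{-1}\sum_I\tilde\psi(Z_I)$. We have just shown that $E\tilde\Psi\to1$.

By Lemmas 1 and 4, the pairs with $0\le i\le\ell/4$ contribute at most $A^{-7\ell/4}A^{9\ell/8}e^{o(\ell)}=o(1)$ to $E\tilde\Psi^2$. By Lemma 3(a) and (b), the other pairs contribute at most $1+o(1)$. Hence
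$$P(W\le A^{9/8}w_0)\ge\frac{(E\tilde\Psi)^2}{E\tilde\Psi^2}\to1 .$$
As $A>1$ is arbitrary, this and the lower bound in (i) prove (ii). **Q.E.D.**

**Remark.** Theorem 1 also holds for the uncentred $d\times p$ submatrices of $X$, where $d\ge p$. One then puts $D=d$, $\ell=d-p+1$ and $Q=(p-1)L/\ell$, and keeps the formulas for $a$ and $w_0$. Two submatrices have $c$ common rows and no correlated pair. So in Lemma 2 the number $c-1$ becomes $c$, $t$ becomes 0, and the last ratio becomes $m_{d+1}/m_{i+1}$. The number of common rows is still $D-i=p-1+(\ell-i)$, and the remaining steps are unchanged apart from constants.

## 4 The Implosion of the MVE and MCD estimators

Let $p<d\le k\le n$, and suppose that $j=k-d$ observations may be replaced by arbitrary points. Denote by $\underline\lambda$ the infimum of the smallest eigenvalue of the scatter estimate $S^{-1}$, taken over all replacements and all minimizers. No consistency factor is applied. Since $k-p$ replacements can put $k$ points on a hyperplane, the case $d=p+1$ is the last one before implosion.

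The lower bounds below hold for every $d$, and Theorem 1 gives their size when $p\le\gamma n$. For the upper bounds we assume that
$$d=p+1,\qquad p\le\gamma n,\qquad j/\sqrt p\to\infty. \tag{18}$$

Under (18) we use the following contamination. Let $I_*$ attain $W$, and put $\Delta_I=|\det Z_I|$. Call $I\ne I_*$ a *rival* if $\Delta_I\le\Delta_{I_*}$. We claim that there are $O_P(\sqrt p)$ rivals.

Under $\nu$ the product $s_2\cdots s_p$ has mean $m_3\cdots m_{p+1}$. By Lemma 1, the expected number of $I$ with $\lambda_I\le K$ for which this product exceeds $T$ times its mean is at most $K/T$. So by Theorem 1(iii), with probability at least $1-e^{-K}-K/T-o(1)$,
$$\Delta_{I_*}\le x:=\frac{KT\,m_3\cdots m_{p+1}}{m_pM}.$$
For fixed $I$, the variable $\Delta_I$ is a product of independent variables $\chi_1,\dots,\chi_p$. Conditioning on all but the first gives
$$M\,P(\Delta_I\le x)\le\frac{Mx}{m_1\cdots m_{p-1}}=KTm_{p+1}.$$
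This proves the claim.

Hence, with probability tending to one, there are $j$ observations outside $I_*$ that include a member of every rival. Replace them all by $\bar x_{I_*}$. Among the $(p+1)$–subsets of retained observations, $I_*$ then has strictly the smallest $\Delta_I$.

### 4.1 The MVE estimator

Optimizing the scale of $S$ shows that LME($k$) amounts to finding an ellipsoid $\{x:(x-\mu)^TS(x-\mu)\le p\}$ of least volume covering $k$ points. At least $d$ of these are original observations. Summing over them gives $W^2\operatorname{tr}S\le pd$, so always
$$\underline\lambda\ge\frac{W^2}{pd}.$$

Assume (18). The smallest ellipsoid around the simplex $I$ has $\mu=\bar x_I$ and $S^{-1}=Z_I^TZ_I/(p+1)$; see Vandev (1992). Its volume is proportional to $\Delta_I$. In the contaminated sample the ellipsoid around $I_*$ covers $k$ points, and every ellipsoid covering $k$ points contains a retained simplex. The former is therefore optimal. With probability tending to one,
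$$\frac{W^2}{p(p+1)}\le\underline\lambda\le\frac{W^2}{p+1}.$$

### 4.2 The MCD estimator

For LTE($k$), the matrix $S^{-1}$ is the covariance matrix, with divisor $k$, of the $k$ points for which its determinant is least. These points include a set $I$ of $d$ original observations, and $kS^{-1}-Z_I^TZ_I$ is positive semidefinite. So always
$$\underline\lambda\ge\frac{W^2}{k}.$$

Assume (18). The set formed by $I_*$ and the $j$ new points has covariance matrix $Z_{I_*}^TZ_{I_*}/k$. Every other set of $k$ points contains a retained $(p+1)$–subset different from $I_*$, and so has a larger determinant. Thus $\underline\lambda=W^2/k$ with probability tending to one. By Theorem 1(iii),
$$P\Big(m_p\binom n{p+1}\sqrt{k\,\underline\lambda}>x\Big)\to e^{-x},\qquad x\ge0 .$$
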